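# Exact LASSO for All-Order Interaction Models in Polynomial Time with Independent, Smoothed Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The LASSO over all products of $d$ covariates has $2^d-1$ features. Safe feature pruning avoids listing them by searching a tree. Even for independent covariates, however, it can visit $d^{\Omega(\log(1/\lambda))}$ nodes, where $\lambda$ is the normalized regularization parameter.

We show that the problem can be solved exactly in polynomial time in a smoothed model. The covariates are independent and binary. Their frequencies are bounded away from one and are randomly perturbed by a constant relative amount. The response is bounded, and its conditional law is fixed in advance but otherwise arbitrary. Given $n\ge \mathrm{poly}(1/\lambda)\log d$ samples, our algorithm returns an exact minimizer with high probability. It uses $nd\,\mathrm{poly}(1/\lambda)$ operations and solves $O(1/\lambda)$ ordinary LASSO problems, each with the $d$ main effects and $\mathrm{poly}(1/\lambda)$ interactions.

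The key is a new pruning rule. We prove that an interaction with nearly maximal correlation has a bounded fractional cover by centered products with large correlation, and that few sets have such a cover. Given a complete list of those centered products, the rule is deterministic and safe. The perturbation is used only to find the list.

## 1 Introduction

A LASSO solution is determined by its active features, those with nonzero coefficients. Screening methods try to discard the other features before training. A *safe* rule, in the sense of El Ghaoui et al. [2], discards only features that are provably inactive, so the reduced problem has the same solutions as the original one.

Screening matters most when the features are too many to list. Let $(z^i,y^i)$, $i\in[n]$, be training data with $z^i\in[0,1]^d$ and $y^i\in[-1,1]$. For $S\subseteq[d]$, put $x_S(z)=\prod_{j\in S}z_j$. We study

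$$
\min_{\beta}\ \frac1{2n}\sum_{i\in[n]}\Big(y^i-\sum_{S\in\mathcal D}\beta_S\,x_S(z^i)\Big)^2+\lambda\|\beta\|_1,
\qquad \mathcal D=\{S:1\le |S|\le r\}. \tag{1}
$$

The maximum order $r$ is arbitrary and may equal $d$.

Nakagawa et al. [12] proposed *safe feature pruning* (SFP) for this problem. They arrange the features in a tree and discard whole subtrees at once. Their aim was to compute the exact solution without a heredity restriction, which would exclude interactions whose main effects are not selected. They demonstrated the method for $r=3$ and gave no complexity bound. This leaves a basic question: can the exact solution be computed at a cost whose exponent does not grow with the order?

We answer yes for independent binary covariates whose frequencies are bounded away from one and randomly perturbed (Theorem 3). With $\mathrm{poly}(1/\lambda)\log d$ samples, problem (1) reduces with high probability to $O(1/\lambda)$ problems with $d+\mathrm{poly}(1/\lambda)$ features. The reduction takes time linear in $d$. The regression function need not be sparse, hereditary or of low order.

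There are two obstacles. The first is to find the *centered* products that correlate with the response, that is, its large Fourier coefficients. Kalai and Teng [7] showed how to do this when the frequencies are perturbed.

The second is that (1) selects *uncentered* products. An active feature can be assembled from many overlapping centered products, and finding it resembles a densest-subhypergraph problem. This obstacle is real. If the coefficients in (1) must be nonnegative, the problem encodes Clique even when all Fourier coefficients are known (Proposition 4).

Our main contribution removes the second obstacle. The dual constraints of (1) bound correlations from both sides, and we show that this forces every nearly active interaction to have a bounded fractional cover. That condition is inherited by subsets and can be tested by a small linear program, so it gives a pruning rule. Only polynomially many nodes pass the test.

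## 2 LASSO for interaction models of unbounded order

### 2.1 Problem setup

We identify a function of $z$ with the vector of its values on the sample. We write $\langle u,v\rangle=\frac1n\sum_i u_iv_i$ and $\|u\|^2=\langle u,u\rangle$. Thus $\|y\|\le1$ and $\|x_S\|\le 1$. For vectors $q$ and $\ell$, put $q^S=\prod_{j\in S}q_j$ and $\ell(S)=\sum_{j\in S}\ell_j$.

Fix a rational $p\in(0,1)$, which will bound the covariate means, and set

$$
\kappa=1-p,\qquad \alpha=\frac{\kappa}{4\ln(4/\kappa)},\qquad b=\lceil 8/\kappa\rceil,\qquad \rho=b+\lceil 2/\alpha\rceil .
$$

For $q\in[0,p]^d$, the *centered products* are $w_T(z)=\prod_{j\in T}(z_j-q_j)$. Expanding $z_j=q_j+(z_j-q_j)$ gives

$$
x_S=\sum_{T\subseteq S}q^{S\setminus T}\,w_T. \tag{2}
$$

In probabilistic statements, the training instances are i.i.d. copies of $(z,y)$. Unless we say otherwise, the coordinates of $z$ are independent with means $q_j\le p$. We then put $c(T)=\mathbb E[y\,w_T(z)]$. The $w_T$ are orthogonal and bounded by one, so Bessel's inequality gives

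$$
\sum_T c(T)^2\le1. \tag{3}
$$

A list $\mathcal L$ of sets of size at most $k$ is **$(k,\gamma)$-complete** if it contains every $T$ with $1\le|T|\le k$ and $|c(T)|\ge\gamma$.

### 2.2 Preliminaries and basic idea

**Safe screening.** Let $\beta^*(\lambda)$ be a minimizer of (1), and let $\theta(\lambda)$ be its residual vector divided by $\lambda$. We use the following standard facts [2, 16].

**Lemma 1.** The vector $\theta(\lambda)$ is the projection of $y/\lambda$ onto $\{\theta:|\langle x_S,\theta\rangle|\le1\text{ for all }S\in\mathcal D\}$. Moreover:

1. If $\beta^*_S(\lambda)\ne0$, then $|\langle x_S,\theta(\lambda)\rangle|=1$.
2. $\|\theta(\lambda)\|\le1/\lambda$ and $\|\theta(\lambda)-\theta(\lambda')\|\le|1/\lambda-1/\lambda'|$.
3. $\|\beta^*(\lambda)\|_1$ is the same for all minimizers, is nonincreasing in $\lambda$, and is at most $1/(2\lambda)$.

Part 2 holds because the projection is nonexpansive and fixes zero. The bound in part 3 follows by comparison with $\beta=0$. It therefore also holds when (1) is restricted to any subset of the features.

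**Tree structure and pruning rule.** The root of the tree is $\emptyset$. A child of $U$ is obtained by adding an index larger than all indices in $U$. SFP bounds the descendants $S$ of $U$ through the inequalities $0\le x_S\le x_U$.

These inequalities alone cannot give a small search tree. Take binary covariates with $q_j\in[1/4,1/2]$, and let $y$ be an independent random sign. For large $n$ the solution is zero and $\theta(\lambda)=y/\lambda$. The inequalities allow a descendant that equals $x_U$ on the rows with $y^i=1$ and vanishes elsewhere. Its correlation with $\theta(\lambda)$ is about $q^U/(2\lambda)$. Hence every node is visited down to depth $\Omega(\log(1/\lambda))$.

We use a different quantity. For a family $\mathcal H$ of sets, define

$$
\operatorname{cov}_{\mathcal H}(U)=\sup\big\{\ell(U):\ \ell\in[0,\infty)^U,\ \ \ell(T\cap U)\le1\text{ for all }T\in\mathcal H\big\}. \tag{4}
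$$

By linear programming duality, this is the fractional cover number of $U$ by members of $\mathcal H$. It is infinite if some element of $U$ lies in no member. Extending $\ell$ by zeros shows that

$$
U\subseteq S\ \Longrightarrow\ \operatorname{cov}_{\mathcal H}(U)\le\operatorname{cov}_{\mathcal H}(S). \tag{5}
$$

Our rule prunes $U$ when $\operatorname{cov}_{\mathcal H}(U)>\rho$.

### 2.3 Related works

Itemset boosting [14], SFP [12] and safe pattern pruning [13] solve (1) using the entrywise inequalities above. WHInter [10] and the xyz algorithm [15] accelerate the pairwise case. Hierarchical methods such as [1] change the estimator. We know of no earlier polynomial-time guarantee for the exact solution of (1) at unbounded order on smoothed product designs.

Large Fourier coefficients can be found with queries [9], or from random examples under perturbed product distributions [7]. These tools give polynomial-time agnostic learners [4, 8]. Those learners work in the orthogonal basis and do not compute the minimizer or the active features of (1). Given the coefficients, exhaustive search over the covariates occurring in them still costs $(1/\lambda)^{O(\log(1/\lambda))}$. Our Lemma 2 is the argument of Kalai and Teng [7], adapted to relative perturbations so that rare covariates are allowed.

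The closest structural result is due to Gopalan, Levin and Wieder [5]. They bound the number of minimal skewed subcubes of a distribution independently of the dimension, find these subcubes from Fourier coefficients, and relate the task to noisy parity. They measure deviation relative to the size of the subcube, and their bounds grow faster than exponentially in its codimension. We need a singly exponential bound, because the relevant orders are logarithmic in $1/\lambda$.

Counting by fractional covers goes back to Shearer's inequality and to Friedgut and Kahn [3]. Grohe and Marx [6] and Marx [11] used it for enumeration. Theorem 1(b) is a variant of these bounds in which no pattern is fixed in advance. The main new step is Theorem 1(a), which derives a bounded cover from the dual constraints of the LASSO.

## 3 Pruning by fractional covers

Given a target $\lambda\in(0,1/2]$, put

$$
k=\Big\lceil\frac{\ln(4/\lambda^2)}{\ln(1/p)}\Big\rceil,\qquad \tau=\kappa\,2^{-k-2},\qquad \gamma=\frac{\lambda\tau}2,\qquad \lambda_t=\max\Big\{\lambda,\frac1{1+t\kappa/4}\Big\}. \tag{6}
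$$

Both $2^k$ and $1/\gamma$ are polynomial in $1/\lambda$. As in [12], each solution is used to prune the tree for the next value of the regularization parameter.

> **Algorithm 1.** *Input:* the data, $r$, $\lambda$, and a list $\mathcal L$ of sets of size at most $k$.
>
> 1. Set $\beta\leftarrow0$.
> 2. For $t=1,\dots,\lceil4/(\kappa\lambda)\rceil$, carry out lines 3–5.
> 3. Set $\mathcal H\leftarrow\mathcal L\cup\{T\ne\emptyset:\sum_{S\supseteq T}|\beta_S|\ge\gamma\}$.
> 4. Search the tree to depth $\min(k,r)$, pruning each node $U$ with $\operatorname{cov}_{\mathcal H}(U)>\rho$. Let $\mathcal A$ consist of the surviving nonempty nodes and all $d$ singletons.
> 5. Let $\beta$ be an exact minimizer of (1) at $\lambda_t$ using only the features in $\mathcal A$.
>
> *Output:* $\beta$.

Line 4 rests on the following theorem, which involves no probability.

**Theorem 1 (cover pruning).** Let $k\ge1$ be any integer, $\tau=\kappa2^{-k-2}$ and $q\in[0,p]^d$. Let $\mathcal D_k=\{S\in\mathcal D:|S|\le k\}$. Let $\varphi$ be a linear functional on multilinear polynomials such that $|\varphi(x_J)|\le1$ for all $J\in\mathcal D_k$. Let $\mathcal H$ be a family of sets of size at most $k$ that contains every $T\in\mathcal D_k$ with $|\varphi(w_T)|\ge\tau$.

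**(a)** If $\operatorname{cov}_{\mathcal H}(U)>\rho$, then $|\varphi(x_S)|<1-\kappa/2$ for every $S\in\mathcal D_k$ with $S\supseteq U$ and $|S|\ge2$.

**(b)** At most $k\,(4^k|\mathcal H|)^\rho$ sets $U\in\mathcal D_k$ satisfy $\operatorname{cov}_{\mathcal H}(U)\le\rho$.

The proof is in Appendix A. The exponent $\rho$ does not depend on $k$. Taking $\varphi(g)=\langle g,\theta\rangle$ for a dual feasible $\theta$ gives a pruning rule that is valid for arbitrary data. For independent covariates, a single list attached to the response suffices for the whole sequence of problems.

**Theorem 2 (exact solution from a list).** Let the covariates be independent, with values in $[0,1]$ and means at most $p$, and let $|y|\le1$. Let $\lambda,\delta\in(0,1/2]$, use the parameters (6), and put $L=\ln(6(d+1)^{2k}/\delta)$ and $\eta=\sqrt{2L/n}$.

With probability at least $1-\delta$, the following holds for every $(k,\gamma)$-complete list $\mathcal L$. If

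$$
\lambda\ge\frac{8\eta}{\kappa}\big(1+\|\beta^*(\lambda)\|_1\big), \tag{7}
$$

then Algorithm 1 computes an exact minimizer of (1) at every $\lambda_t$. Condition (7) always holds when $n\ge288L/(\kappa^2\lambda^4)$.

In every iteration, $\mathcal A$ contains at most $K=((1+|\mathcal L|)/\lambda)^C$ sets other than singletons, and lines 3–4 take $O(d)+K$ operations. Here $C$ depends only on $p$.

When $\|\beta^*(\lambda)\|_1$ is bounded, (7) allows $\lambda$ of order $\sqrt{\log n\,\log d/n}$, which is close to the usual statistical choice. For uniform binary covariates, the algorithm of [9] supplies the list in polynomial time if $\mathbb E[y\mid z]$ can be queried. To obtain the list from the training data alone, we use the following model.

**Smoothed model.** Fix $\sigma\in(0,1/2]$. First, nominal frequencies $\nu_j\in(0,p]$ and a conditional law of $y\in[-1,1]$ given $z\in\{0,1\}^d$ are chosen arbitrarily. Then the $q_j$ are drawn independently and uniformly from $[(1-\sigma)\nu_j,\nu_j]$. Finally, the data are drawn with independent $z_j\sim\mathrm{Bernoulli}(q_j)$. The algorithm knows $p$ and $\sigma$, but not $\nu$ or $q$.

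**Lemma 2 (after [7]).** There is $C=C(p,\sigma)$ with the following property. For any integer $k\ge1$ and any $\gamma,\delta\in(0,1)$, put $W=(2^k/(\gamma\delta))^C$. In the smoothed model with $n\ge W\ln(2d)$, one can compute in $ndW$ operations a list that, with probability at least $1-\delta$, is $(k,\gamma)$-complete and has at most $16/\gamma^2$ members.

**Theorem 3 (main result).** There is $C=C(p,\sigma)$ with the following property. In the smoothed model, let $r\le d$, $\lambda,\delta\in(0,1/2]$ and

$$
n\ge(\lambda\delta)^{-C}\ln(2d).
$$

With probability at least $1-\delta$ over the frequencies and the data, Algorithm 1, run with the list of Lemma 2, returns an exact minimizer of (1). It solves $\lceil4/(\kappa\lambda)\rceil$ LASSO problems, each with the $d$ main effects and at most $\lambda^{-C}$ interactions. All other work takes $nd(\lambda\delta)^{-C}$ operations.

The proofs are in Appendix B. Convex quadratic programs with rational data can be solved exactly in polynomial time [17], so the total running time is polynomial for rational inputs. The guarantee is probabilistic, and the algorithm does not certify that its list is complete.

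A well-specified model permits smaller $\lambda$. Suppose that $\mathbb E[y\mid z]=\sum_S\beta^\circ_Sx_S$ has order at most $r_0$. Suppose also that each inclusion-maximal term satisfies

$$
|c(S)|=|\beta_S^\circ|\prod_{j\in S}q_j(1-q_j)\ge\gamma_0 .
$$

Then $c(T)=0$ unless $T$ lies in a maximal term. Apply Lemma 2 with $(r_0,\gamma_0)$, and take all subsets of size at most $k$ of the sets it returns. The resulting list is $(k,\gamma)$-complete for every $\gamma>0$. So once $n\ge(2^{r_0}/(\gamma_0\delta))^C\ln(2d)$, Theorem 2 applies to any $\lambda$ satisfying (7).

## 4 Limits of the approach

Call an algorithm *efficient* for a class of distributions if, for all $n$ above some polynomial in $d$ and $1/\lambda$, it solves (1) with $r=d$ exactly, with probability at least $2/3$, in time $\mathrm{poly}(n,d,1/\lambda)$. The next proposition explains the hypotheses of Theorem 2. All covariates in it are binary.

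**Proposition 4.**

**(a)** An efficient algorithm for uniform covariates, with no list supplied, would distinguish $h$-sparse parities with noise rate $1/10$ from pure noise in time $\mathrm{poly}(d,2^h)$.

Each of the following would give a randomized fixed-parameter algorithm for $h$-Clique, even if the algorithm is also given an explicit description of the distribution:

**(b)** an efficient algorithm for uniform covariates under the added constraint $\beta\ge0$;

**(c)** a single algorithm that is efficient for independent covariates of each frequency $p<1$, with polynomial bounds whose degrees do not depend on $p$;

**(d)** an efficient algorithm for dependent covariates with frequencies at most $1/2$.

The proof is in Appendix C. Neither the parity algorithm nor the Clique algorithm is believed to exist. Part (b) shows that knowing the Fourier coefficients is not enough by itself: Theorem 1 needs the dual constraints of both signs.

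## 5 Conclusion

For independent binary covariates with perturbed frequencies bounded away from one, and with polynomially many samples, the LASSO over interactions of all orders can be solved exactly in polynomial time. The reason is that nearly active interactions have bounded fractional covers.

The result is asymptotic. Our constants are large ($\rho=50$ for $p=1/2$), and we report no experiments. Practical constants, losses other than squared error, and structured forms of dependence remain open.

## Appendix A. Proof of Theorem 1

### A.1 Safety

Let $S\in\mathcal D_k$ satisfy $|S|\ge2$ and $|\varphi(x_S)|\ge1-\kappa/2$. Let $\ell\in[0,\infty)^S$ be feasible in (4). By (5), it suffices to prove $\ell(S)\le\rho$.

Call a nonempty $T\subseteq S$ *heavy* if $|\varphi(w_T)|\ge\tau$. Heavy sets belong to $\mathcal H$, so they satisfy $\ell(T)\le1$.

**Step 1: every weight is at most one.** For $j\in S$, (2) gives

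$$
x_S-q_jx_{S\setminus\{j\}}=\sum_{T:\,j\in T\subseteq S}q^{S\setminus T}w_T .
$$

Since $S\setminus\{j\}$ is nonempty, $\varphi$ of the left side has absolute value at least $1-\kappa/2-p=\kappa/2$. The right side has at most $2^{k-1}$ terms, with coefficients in $[0,1]$. Hence some heavy set contains $j$, and $\ell_j\le1$.

This settles the case $|S|\le b$. Assume from now on that $|S|>b$.

**Step 2: the low-degree part of a product is small.** For a polynomial $g$, let $\|g\|_{\rm c}$ be the sum of the absolute values of its monomial coefficients. This norm is submultiplicative, and $\|w_T\|_{\rm c}\le2^{|T|}$.

For $B\subseteq S$, split (2) as $x_B=G_B+H_B$, where $G_B$ collects the terms with $|T|<\alpha|B|$. With $u=\kappa/4$,

$$
\|G_B\|_{\rm c}\le\sum_{T\subseteq B,\ |T|<\alpha|B|}p^{|B|-|T|}2^{|T|}
\le u^{-\alpha|B|}(p+2u)^{|B|}\le e^{-\kappa|B|/4}. \tag{8}
$$

The second inequality uses $1\le u^{|T|-\alpha|B|}$ for each term of the sum. The third uses $u^{-\alpha}=e^{\kappa/4}$ and $p+2u=1-\kappa/2$.

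**Step 3: one heavy set meets every block.** Order the elements of $S$ by nonincreasing weight. Let $m\ge1$ be the largest integer with $b(2^m-1)<|S|$. Cut the ordered set into consecutive blocks $B_1,\dots,B_m,R$ with $|B_i|=2^{i-1}b$. Then $1\le|R|\le2|B_m|$. Consider

$$
P=x_R\prod_{i=1}^mH_{B_i}=x_R\prod_{i=1}^m(x_{B_i}-G_{B_i}).
$$

By (8) and $b\ge8/\kappa$,

$$
\|P-x_S\|_{\rm c}\le\prod_{i\ge1}\big(1+e^{-2^i}\big)-1<\frac14 .
$$

Every monomial of $P-x_S$ has the form $x_J$ with $R\subseteq J\subseteq S$. Since $R$ is nonempty, $|\varphi(x_J)|\le1$. Therefore

$$
|\varphi(P)|\ge1-\frac\kappa2-\frac14\ge\frac14 .
$$

On the other hand, expanding $x_R$ by (2) gives

$$
P=\sum_{\substack{T\subseteq S\\ |T\cap B_i|\ge\alpha|B_i|\text{ for all }i}}q^{S\setminus T}w_T .
$$

This sum has at most $2^k$ terms, with coefficients in $[0,1]$. Hence there is a heavy $T$ with $|T\cap B_i|\ge\alpha|B_i|$ for every $i$.

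**Step 4: adding the weights.** The block following $B_i$ has at most $2|B_i|$ elements. Each of them has weight at most

$$
\min_{j\in B_i}\ell_j\le\frac{\ell(T\cap B_i)}{\alpha|B_i|}.
$$

That block therefore has weight at most $(2/\alpha)\,\ell(T\cap B_i)$. Summing over $i$ and using Step 1 for $B_1$, we obtain

$$
\ell(S)\le\ell(B_1)+\frac2\alpha\,\ell(T)\le b+\frac2\alpha\le\rho. \qquad\square
$$

### A.2 The number of surviving nodes

Fix $1\le m\le k$. Let $\mathcal U$ be the family of $m$-element sets $U$ with $\operatorname{cov}_{\mathcal H}(U)\le\rho$, and let $M=|\mathcal U|$. We prove $M\le(4^k|\mathcal H|)^\rho$. If $\mathcal H$ is empty then $M=0$, so we may assume $M\ge2$.

For $U=\{u_1<\dots<u_m\}\in\mathcal U$, let $M_i$ count the members of $\mathcal U$ whose $i$ smallest elements are $u_1,\dots,u_i$. Thus $M_0=M$ and $M_m=1$. Put

$$
\ell_{u_i}=\ln(M_{i-1}/M_i)\ge0 ,
$$

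so that $\ell(U)=\ln M$.

Some $T\in\mathcal H$ satisfies $\ell(T\cap U)\ge(\ln M)/\rho$. Otherwise a multiple of $\ell$ would be feasible in (4) with value above $\rho$. Give $U$ the label $(A,I)$, where $A=T\cap U$ and $I=\{i:u_i\in A\}$. There are at most $2^k|\mathcal H|\cdot2^k$ possible labels.

Fix a label, and generate a random sequence from left to right as follows.

- At a position in $I$, write the next element of $A$ in increasing order.
- At any other position, choose a uniformly random member of $\mathcal U$ that extends the current prefix, and write its next element. Stop with failure if there is no such member.

A set $U$ with this label is produced with probability

$$
\prod_{i\notin I}\frac{M_i}{M_{i-1}}=e^{-\ell(U)+\ell(A)}\ge M^{-1+1/\rho}.
$$

So at most $M^{1-1/\rho}$ sets share a label. Hence $M\le4^k|\mathcal H|\,M^{1-1/\rho}$, which is the claimed bound. Summing over $m$ proves part (b). $\square$

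## Appendix B. Proofs of Theorem 2, Lemma 2 and Theorem 3

### B.1 Proof of Theorem 2

**A good event.** We claim that, with probability at least $1-\delta$,

$$
|\langle x_J,y\rangle-\mathbb E[x_Jy]|\le\eta,\qquad|\langle x_J,x_S\rangle-\mathbb E[x_Jx_S]|\le\eta\qquad(|J|,|S|\le k), \tag{9}
$$

$$
\langle x_S,1\rangle\le2p^{k+1}+\eta^2/2\qquad(|S|=k+1). \tag{10}
$$

By Hoeffding's inequality, each condition in (9) fails with probability at most $2e^{-L}$. A random variable $X\in[0,1]$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$. Since $\eta^2/2=L/n$, Markov's inequality shows that each condition in (10) fails with probability at most $e^{-L}$. There are at most $3(d+1)^{2k}$ conditions, which proves the claim. This event does not involve $\mathcal L$.

**Exactness.** Assume (7), (9) and (10). We use induction on $t$. The vector $\beta=0$ is optimal at $\lambda_0=1$, because $|\langle x_S,y\rangle|\le1$.

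Suppose that the current $\beta$ is optimal at $\lambda_{t-1}$. By construction, it is supported on sets of size at most $k$. Let $S$, with $|S|\ge2$, be active in some minimizer at $\lambda_t$. It suffices to show that $S\in\mathcal A$.

Lemma 1 gives $1=|\langle x_S,\theta(\lambda_t)\rangle|\le\|x_S\|/\lambda$. Suppose that $|S|>k$, and apply (10) to a subset of size $k+1$. Since $p^k\le\lambda^2/4$ and $\eta\le\lambda/8$,

$$
\|x_S\|^2\le2p^{k+1}+\eta^2/2<\lambda^2,
$$

a contradiction. So $S\in\mathcal D_k$. Lemma 1 and the choice of $\lambda_t$ also give

$$
|\langle x_S,\theta(\lambda_{t-1})\rangle|\ge1-\kappa/4 .
$$

Let $f=\sum_J\beta_Jx_J$. Holding $\beta$ fixed and taking the expectation over a fresh instance, define

$$
\varphi(g)=\frac{\mathbb E[(y-f(z))\,g(z)]}{(1+\kappa/8)\,\lambda_{t-1}} .
$$

We have $\|\beta\|_1\le\|\beta^*(\lambda)\|_1$ by Lemma 1. So (9) and (7) give, for every $J\in\mathcal D_k$,

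$$
\big|(1+\kappa/8)\varphi(x_J)-\langle x_J,\theta(\lambda_{t-1})\rangle\big|\le\frac{\eta(1+\|\beta\|_1)}{\lambda_{t-1}}\le\frac\kappa8 .
$$

It follows that $|\varphi(x_J)|\le1$ on $\mathcal D_k$, and that

$$
|\varphi(x_S)|\ge\frac{1-3\kappa/8}{1+\kappa/8}\ge1-\frac\kappa2 .
$$

By independence, $\mathbb E[w_Tx_J]=0$ unless $T\subseteq J$, and its absolute value never exceeds one. Thus $|\varphi(w_T)|\ge\tau$ implies

$$
|c(T)|+\sum_{J\supseteq T}|\beta_J|\ge\lambda\tau=2\gamma .
$$

One of the two summands is at least $\gamma$, so every such $T\in\mathcal D_k$ lies in $\mathcal H$.

Theorem 1(a) now shows that neither $S$ nor any of its ancestors is pruned. Hence $\mathcal A$ contains the support of every minimizer at $\lambda_t$, and line 5 solves (1).

For the sufficient condition, note that $1+\|\beta^*(\lambda)\|_1\le3/(2\lambda)$. So (7) holds if $12\eta\le\kappa\lambda^2$, which is equivalent to $n\ge288L/(\kappa^2\lambda^4)$.

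**Cost.** In every run,

$$
\sum_T\sum_{J\supseteq T}|\beta_J|\le2^k\|\beta\|_1\le\frac{2^k}{2\lambda}.
$$

Therefore $|\mathcal H|\le|\mathcal L|+2^k/(2\lambda\gamma)$. The count in Appendix A.2 uses only the sizes of the members of $\mathcal H$, so it bounds the number of survivors in every run.

Only the at most $k|\mathcal H|$ covariates occurring in $\mathcal H$ need to be tried as extensions of a node. Each test is a linear program with at most $k$ variables and $|\mathcal H|$ packing constraints. Since $2^k$ and $1/\gamma$ are polynomial in $1/\lambda$, the stated bounds follow. $\square$

### B.2 Proof of Lemma 2

**Ancestors of large coefficients are not too small.** Let $F(q)$ be the mean of $y$ when the frequencies are $q$. This is a multilinear polynomial that is fixed before the perturbation. Conditioning on the coordinates in $T$ gives

$$
c(T)=\partial_TF(q)\prod_{j\in T}q_j(1-q_j).
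$$

Since $\nu_j/2\le q_j\le\nu_j\le p$,

$$
(\kappa/2)^{|T|}\,\nu^T|\partial_TF|\le|c(T)|\le\nu^T|\partial_TF|. \tag{11}
$$

For $1\le|U|\le k$, let $E_U$ be the event $\nu^U|\partial_UF|\ge\gamma$. It holds whenever $|c(U)|\ge\gamma$, and it depends only on the frequencies outside $U$. By (3) and (11),

$$
\sum_U\Pr(E_U)\le(2/\kappa)^{2k}\gamma^{-2}. \tag{12}
$$

Let $Q$ be a multilinear polynomial in $m$ independent uniform variables on $[0,1]$. Suppose that the coefficient $a$ of their full product is nonzero. For one variable,

$$
\int_0^1|at+a'|^{-1/2}\,dt\le2\sqrt2\,|a|^{-1/2}.
$$

Integrating one variable at a time gives $\mathbb E|Q|^{-1/2}\le3^m|a|^{-1/2}$. By Markov's inequality, for $\xi>0$,

$$
\Pr(|Q|<\xi|a|)\le3^m\sqrt\xi. \tag{13}
$$

Let $T$ be a nonempty prefix of $U$, and condition on the frequencies outside $U\setminus T$. Write $q_j=\nu_j(1-\sigma t_j)$ for $j\in U\setminus T$. Then $\partial_TF$ is multilinear in the $t_j$, and the coefficient of their full product is

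$$
a=\pm\,\sigma^{|U\setminus T|}\nu^{U\setminus T}\partial_UF .
$$

On $E_U$, (11) and (13) show that

$$
|c(T)|\ge\gamma':=(\kappa\sigma/2)^k\xi\gamma ,
$$

except with conditional probability at most $3^k\sqrt\xi$.

Choose $\xi$ so that $k\,3^k(2/\kappa)^{2k}\gamma^{-2}\sqrt\xi=\delta/2$. By (12) and a union bound, the following holds with probability at least $1-\delta/2$: whenever $|U|\le k$ and $|c(U)|\ge\gamma$, every nonempty prefix $T$ of $U$ has $|c(T)|\ge\gamma'$. Note that $\gamma'\le\gamma$ and that $1/\gamma'$ is polynomial in $2^k/(\gamma\delta)$.

**The search.** Let $\hat q_j$ be the sample mean of $z_j$, and put

$$
\hat c(T)=\Big\langle y,\prod_{j\in T}(z_j-\hat q_j)\Big\rangle .
$$

Suppose that $n\ge32(k+1)^2\gamma'^{-2}\ln(8(d+1)^k/\delta)$. By Hoeffding's inequality, with probability at least $1-\delta/2$, every $\hat q_j$ and every $\langle y,w_T\rangle$ with $|T|\le k$ is within $\gamma'/(4(k+1))$ of its mean. All factors lie in $[-1,1]$, so replacing $q_j$ by $\hat q_j$ one factor at a time gives $|\hat c(T)-c(T)|\le\gamma'/4$.

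Starting at the root, search the tree to depth $k$. Keep and expand a node only if $|\hat c(T)|\ge\gamma'/2$. Output the kept nodes with $|\hat c(T)|\ge\gamma/2$.

On the two events above, every required set is reached and output. Kept nodes have $|c(T)|\ge\gamma'/4$, and output nodes have $|c(T)|\ge\gamma/4$. By (3), there are at most $16/\gamma'^2$ kept nodes and at most $16/\gamma^2$ output nodes. We abort if the first bound is exceeded, so the cost is always $O(ndk/\gamma'^2)$. $\square$

### B.3 Proof of Theorem 3

Apply Lemma 2 and Theorem 2 with the parameters (6), each with failure probability $\delta/2$. They may use the same sample, because Theorem 2 holds simultaneously for all complete lists.

Since $2^k$ and $1/\gamma$ are polynomial in $1/\lambda$, both sample size conditions follow from $n\ge(\lambda\delta)^{-C}\ln(2d)$ for large enough $C$. The list has at most $16/\gamma^2$ members, so each $\mathcal A$ contains $\mathrm{poly}(1/\lambda)$ interactions. Forming the column of one interaction costs $O(nk)$. Adding these costs proves the theorem. $\square$

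## Appendix C. Proof of Proposition 4

Zero minimizes (1) if and only if $\max_S|\langle x_S,y\rangle|\le\lambda$, and it is then the only minimizer. Under the constraint $\beta\ge0$, the same holds without the absolute value.

By Hoeffding's inequality, $O(d/\varepsilon^2)$ samples estimate all $2^d$ correlations within $\varepsilon$ with probability $0.99$. It therefore suffices to exhibit a gap around $\lambda$ in the population correlations. Write $\chi_j=2z_j-1$.

**(a)** If $y$ is a noisy copy of $\prod_{j\in U}\chi_j$ with $|U|=h$, the largest correlation is $0.8\cdot2^{-h}$. If $y$ is an independent random sign, all correlations vanish. Take $\lambda=0.4\cdot2^{-h}$.

**(b)** Given a graph on $[d]$ and $h\le d$, put

$$
y=\frac1{3d^2}\Big(\sum_j\chi_j-\sum_{\{u,v\}\text{ a non-edge}}\chi_u\chi_v-h+\frac12\Big).
$$

If $S$ contains $\bar e(S)$ non-edges, then

$$
\mathbb E[x_Sy]=\frac{2^{-|S|}}{3d^2}\Big(|S|-\bar e(S)-h+\frac12\Big).
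$$

Deleting one endpoint of each non-edge leaves a clique with at least $|S|-\bar e(S)$ vertices. So if there is no $h$-clique, all correlations are negative. An $h$-clique has correlation $2^{-h}/(6d^2)$. Take $\lambda=2^{-h}/(12d^2)$.

**(c)** For $h\ge3$, let every frequency equal $p=(2h-3)/(2h+1)$, and put

$$
y=d^{-2}\sum_{\{u,v\}\text{ an edge}}(z_u-p)(z_v-p).
$$

If $S$ contains $e(S)$ edges, then $\mathbb E[x_Sy]=(1-p)^2d^{-2}\,e(S)\,p^{|S|}$.

Let $a_j=\binom j2p^j$. For $j\ge2$ we have $a_{j+1}/a_j=p(j+1)/(j-1)$. Since $(h-2)/h<p<(h-1)/(h+1)$, the sequence has its unique maximum at $j=h$.

Hence $\max_Se(S)p^{|S|}$ equals $a_h$ if there is an $h$-clique. Otherwise it is at most

$$
a'=\max\{a_{h-1},\ a_{h+1},\ a_h-p^h\}<a_h .
$$

Take $\lambda=(1-p)^2(a_h+a')/(2d^2)$. Both $\lambda$ and the gap equal $d^{-2}$ times a positive function of $h$.

**(d)** In the construction of (c), compute $y$ and then multiply the whole vector $z$ by one independent fair bit. Every frequency is now below $1/2$, and every correlation is halved. Halve $\lambda$ as well. $\square$
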